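# Robustness of the Ramanujan periodic transform at the optimal signal length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ramanujan periodic transform (RPT) of Chen and Wu estimates hidden integer periods, all at most $P$, by $\ell_1$ penalized regression on shifted Ramanujan sums. Their robustness theorems require an envelope close to a constant, and a signal length of order $P^4$ for a single prime period near $P$. We prove that the same program is robust for signals as short as a constant multiple of $P$. Up to an explicit margin, we determine which periods it reports when envelopes of bounded variation, jitter and Gaussian noise act together. A fixed number of white Gaussian waveforms, with periods of order $P$ and envelopes of variation at most $V$, are identified from $O(PV)$ samples. For jittered pulse trains in noise of variance $\sigma^2$, the length $O(P(V+(1+\sigma^2)\log P))$ suffices. No estimator improves either length by more than a constant factor.

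## 1. Introduction

A recording often carries several rhythms at once. An abdominal electrocardiogram, for instance, contains the heartbeats of both mother and fetus. Three effects obscure the periods of such a signal.

- (C1) Each component is multiplied by its own envelope, which may fade out completely.
- (C2) The cycles are displaced from their nominal positions.
- (C3) The recording is noisy.

We ask how many samples are needed to find the periods under (C1)–(C3).

Sethares and Staley [11] proposed to estimate periods by decomposing a signal into periodic subspaces. Vaidyanathan and Tenneti [12, 16] developed dictionaries of Ramanujan sums for this purpose. Chen and Wu [5] combined such a dictionary with an $\ell_1$ penalty, called the result the RPT, and built a time-frequency method on it. They proved one robustness theorem for each of (C1)–(C3). With $N$ the signal length and $P$ the largest candidate period, these theorems have three limitations, which we verify in Section 2.3.

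- (L1) Their hypothesis forces $N\gtrsim P^4$ already for one prime period near $P$.
- (L2) The envelope must be common to all components and uniformly close to $1$.
- (L3) The jitter theorem excludes spurious periods, but its condition for detecting a true period is never met.

The closest later work is by Saidi and Atia [10], who give coherence conditions for basis pursuit and orthogonal matching pursuit in such dictionaries. They treat additive noise, but not envelopes or jitter. For general waveforms their conditions imply Tropp's exact recovery condition [15], which in the Ramanujan dictionary can still fail at lengths of order $P^2$. Tenneti and Vaidyanathan [13] determine the length needed to identify unperturbed signals. Kalra and Shukla [8] study recovery when the periods divide $N$.

We remove (L1)–(L3) without changing the program. Theorems 1–3 hold for arbitrary waveforms and penalty weights. They show that the RPT reports a period when an explicit strength exceeds the penalty by a margin, and omits it when the strength falls short by that margin. Theorem 4 deduces that, for a fixed number of components with periods of order $P$,

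$$
N\asymp PV\quad\text{(white waveforms)},\qquad N\asymp P\big(V+(1+\sigma^2)\log P\big)\quad\text{(jittered noisy pulse trains)}
$$

are sufficient for the RPT. It also shows that these lengths are necessary for every estimator, even with one component. Here $V\ge1$ bounds the variation of the envelopes, and $V=1$ covers all unimodal envelopes. At the shortest lengths the dictionary has order $P^2$ columns but only order $P$ rows.

The main step is Lemma 2: once $N/P$ is large, an atom of one period has a small projection on the *entire span* of the other periods present. No Gram matrix is inverted. The proof removes frequencies by averaging filters, a device going back at least to Haraux [6]. Pointwise bounds without a frequency gap, in a similar spirit, appear in [4].

As in [5], we use the primal-dual witness construction [17]. We combine it with Gaussian concentration of the Lasso fit, which Bellec and Tsybakov [1] used for prediction error. Symmetric random coefficients were used for Lasso support recovery by Candès and Plan [3], under an incoherence assumption.

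We write $[N]=\{0,\dots,N-1\}$ and $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. The Euler and Möbius functions are $\phi$ and $\mu$, and $(p,q)$ is the greatest common divisor. Intervals consist of integers. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are those of $\mathbb R^{[N]}$, and sequences are restricted to $[N]$ when needed. The letters $C,c$ denote positive absolute constants unless stated otherwise.

Section 2 describes the RPT, the signal model and the existing guarantees. Section 3 contains the results and their proofs, and Section 4 discusses what remains open.

## 2. Mathematical background

### 2.1. Ramanujan subspaces and the RPT

Let $\mathcal P_p$ be the space of real sequences on $\mathbb Z$ with $y(n+p)=y(n)$. For periodic $f,g$, let $\langle f,g\rangle_*$ be the mean of $f\bar g$ over a common period, and let $\|\cdot\|_*$ be the associated norm. If $f$ has period $p$ and $J$ is an interval, then

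$$
\sum_{n\in J}|f(n)|^2\le(|J|+p)\|f\|_*^2. \tag{1}
$$

The Ramanujan sum is $c_q(n)=\sum_{b\bmod q,\ (b,q)=1}\mathrm e(bn/q)$. The *atoms* are

$$
a_{q,k}=\phi(q)^{-1/2}c_q(\cdot-k),\qquad 1\le q\le P,\quad 0\le k<\phi(q).
$$

There are at most $P^2$ of them. Those of period $q$ form a basis of the Ramanujan subspace $\mathcal R_q$, the real sequences whose frequencies have reduced denominator $q$ [16]. These subspaces are orthogonal for $\langle\cdot,\cdot\rangle_*$, and

$$
\mathcal P_p=\bigoplus_{q\mid p}\mathcal R_q,\qquad \langle a_{q,k},a_{q,k'}\rangle_*=\frac{c_q(k-k')}{\phi(q)}.
$$

In particular $\|a_{q,k}\|_*=1$. Hölder's formula $c_q(n)=\mu(m)\phi(q)/\phi(m)$, where $m=q/(q,n)$ [7, Theorem 272], gives

$$
|c_q(n)|\le(q,n),\qquad\text{and}\qquad c_q(n)\le\phi(q)/2\ \text{ if } q\nmid n. \tag{2}
$$

We also need the Montgomery–Vaughan inequality [9, Theorem 1]. If the $\alpha_r$ are $d$-separated modulo $1$, then

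$$
\Big|\sum_{r\ne s}\frac{z_r\bar z_s}{\sin\pi(\alpha_r-\alpha_s)}\Big|\le d^{-1}\sum_r|z_r|^2 .
$$

Fractions with denominators at most $P$ are $P^{-2}$-separated. Hence, if $f$ and $g$ have only such frequencies,

$$
\Big|\sum_{n\in J}f(n)\overline{g(n)}-|J|\langle f,g\rangle_*\Big|\le P^2\|f\|_*\|g\|_*. \tag{3}
$$

For $f=g$, this follows by summing the geometric series and applying the inequality at both endpoints of $J$. The general case follows because the form is Hermitian.

**Definition 1** (RPT [5]). Given $\tilde y\in\mathbb R^{[N]}$, $\lambda>0$ and positive weights $\zeta(q)$, the RPT is the program

$$
\hat x\in\operatorname*{arg\,min}_x\ \frac12\Big\|\tilde y-\sum_{q\le P}\sum_{k<\phi(q)}x_{q,k}\frac{c_q(\cdot-k)}{\zeta(q)}\Big\|^2+\lambda\|x\|_1. \tag{4}
$$

It reports the periods $IP(\hat x)=\{q:\hat x_{q,k}\ne0\text{ for some }k\}$.

The effective penalty on the atoms of period $q$ is $\lambda_q=\lambda\zeta(q)/\sqrt{\phi(q)}$.

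**Definition 2.** The *strength* of the period $q$ in a periodic sequence $y$ is

$$
T_q(y)=N\max_{0\le k<\phi(q)}|\langle a_{q,k},y\rangle_*|.
$$

The RPT *resolves $y$ with margin $\Delta$* if (4) has a unique solution and

$$
\{q\le P:T_q(y)>\lambda_q+\Delta\}\subseteq IP(\hat x)\subseteq\{q\le P:T_q(y)>\lambda_q-\Delta\}.
$$

The strength vanishes exactly when $y$ has no component in $\mathcal R_q$. If $\min_q\lambda_q>\Delta$, the second inclusion therefore excludes all spurious periods.

### 2.2. Signal model

Fix periods $p_1,\dots,p_l\le P$. We observe

$$
\tilde y(n)=\sum_{i=1}^l\big(E_i(n)+R_i(n)\big)(\mathcal J_iy_i)(n)+w(n),\qquad n\in[N]. \tag{5}
$$

**Waveforms.** We have $y_i=u_i+g_i$, where $u_i\in\mathcal P_{p_i}$ is deterministic and the $g_i$ are independent centered Gaussian elements of $\mathcal P_{p_i}$. Either part may vanish. Put

$$
s_i^2=\max\{\mathbb E\langle g_i,f\rangle_*^2:\ f\in\mathcal P_{p_i},\ \|f\|_*=1\}.
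$$

If one period of $g_i$ consists of independent standard normal variables, then $s_i^2=1/p_i$.

**Envelopes.** The functions $E_i:[N]\to[0,1]$ and $R_i:[N]\to[-\varepsilon,\varepsilon]$ are deterministic, with $0\le\varepsilon\le1$. Let $\bar E_i$ be the mean of $E_i$. Extending $E_i$ by zero, we assume that for some $V\ge1$,

$$
\frac12\sum_{n\in\mathbb Z}|E_i(n+1)-E_i(n)|\le V .
$$

The envelope model of [5] corresponds to $g_i=0$, $E_i\equiv1$ and a common $R_i$.

**Jitter.** For each $i$, let $\pi_{i,j}$, $j\in\mathbb Z$, be independent and identically distributed injections of $[p_i]$ into $\{-p_i,\dots,2p_i-1\}$. Set

$$
\mathcal J_i^0y=\sum_{j\in\mathbb Z}\sum_{r\in[p_i]}y(r)\,\mathbf 1_{\{jp_i+\pi_{i,j}(r)\}},\qquad \bar{\mathcal J}_i=\mathbb E\,\mathcal J_i^0.
$$

This includes permutations within a cycle and rigid shifts of up to a full period. The operator $\bar{\mathcal J}_i$ maps $\mathcal P_{p_i}$ to itself. We obtain $\mathcal J_i$ from $\mathcal J_i^0$ by replacing at most $\varrho N/p_i$ of the injections by arbitrary ones of the same type. The whole collection of injections, including the replacements, is independent of $(g_1,\dots,g_l,w)$. *No jitter* means that every $\mathcal J_i$ and $\mathcal J_i^0$ is the identity.

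**Noise.** The vector $w$ is centered Gaussian and independent of the $g_i$. Its covariance has operator norm at most $\sigma^2$.

### 2.3. Existing guarantees

In this subsection $K$, $n_S$, $M_{S,S^c}$, $M^2_{S,y}$, $B_S$, $C_p$ and $\beta_i$ have their meanings from [5, Section 5]. Take primes $P/2<p<q\le P$, with $P$ large.

All three theorems of [5] assume $K>n_S^2M_{S,S^c}$. For a signal in $\mathcal R_p$ we have $n_S=p-1$. The matrix $C_p^TC_p=p(pI-\mathbf 1\mathbf 1^T)$ has least eigenvalue $p$, so $K\le N/\zeta(p)^2$. A sum with one term gives $M_{S,S^c}\ge(p-1)(q-1)/(\zeta(p)\zeta(q))$. The assumption thus forces

$$
N>(p-1)^3(q-1)\,\zeta(p)/\zeta(q).
$$

This is (L1) whenever $\zeta(q)$ is a fixed power of $q$ or of $\phi(q)$.

Next, $M^2_{S,y}\ge\|(B_S^TB_S)^{-1}B_S^Ty\|_\infty=\max_j\beta_j$. So [5, Theorem 1] guarantees detection of $p_i$ only if the envelope stays within $\beta_i/\max_j\beta_j$ of $1$, which is (L2). In the same way $M^2_{S,y_i}\ge\beta_i$, while [5, Theorem 2] asks for $\beta_i>2\sum_jM^2_{S,y_j}$. This is (L3).

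Finally, the exact recovery condition [15] concerns the projection of each inactive column on the active ones. With all columns normalized, its coefficients must have $\ell_1$ norm below $1$. Take active periods $\{1,p\}$ and $N=Lp$ with $L\le p/2$. Let $v$ be the projection of $c_q(\cdot-p+1)=q\mathbf 1_{p-1+q\mathbb Z}-1$ on $\mathcal P_p$. It equals $q/L-1$ on at most $L$ residue classes, including $p-1$, and equals $-1$ elsewhere.

The coefficient of $c_p(\cdot-k)$ in $v$ is $(v(k)-v(p-1))/p$. These coefficients have $\ell_1$ norm at least $q/(2L)$. By (1), normalizing the columns reduces this by at most a constant factor. The condition therefore fails at these lengths as long as $N\le cP^2$.

## 3. Theoretical results

Except in the lower bounds of Theorem 4, we assume $N\ge P\max(l,V)$. Let $S$ be the set of all divisors of $p_1,\dots,p_l$. Fix $\delta\in(0,1)$ and put

$$
t=\log\frac{4lP^2}{\delta},\qquad \nu=\sum_i\|u_i\|_*+\Big(2t\sum_is_i^2\Big)^{1/2},
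$$

$$
\chi(x)=\frac{\log^{3/2}(3+x)}{\sqrt x},\qquad \eta=\min\Big\{\chi\Big(\frac N{PV}\Big)+l\,\chi\Big(\frac NP\Big),\ \frac{VP^2}N\Big\}.
$$

For fixed $l$, the number $\eta$ is small once $N/(PV)$ is a large constant, whatever the size of $P$. We also use $\psi(x)=\sqrt{(1+x)\log(3+x)}$. This function is increasing on $[0,\infty)$, and it is concave as the geometric mean of two positive concave functions.

We begin with three lemmas. The first bounds correlations over intervals that may be much shorter than a common period.

**Lemma 1.** *Let $a$ be an atom, let $y$ be a complex sequence of period $p\le P$, and let $J$ be an interval. Then*

$$
\Big|\sum_{n\in J}a(n)y(n)-|J|\langle y,a\rangle_*\Big|\le\|y\|_*\min\{CP\,\psi(|J|/P),\ P^2\}.
$$

*Proof.* The second bound is (3). For the first, let $q$ be the period of $a$, and replace $p$ by a multiple in $(P/2,P]$. Split $J$ into an interval $J_0$ of length $Lp$ and a remainder of length less than $p$. By (1) and Cauchy–Schwarz, the remainder contributes at most $3P\|y\|_*$. If $L=0$ or $q\mid p$, then $J_0$ contributes nothing.

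Otherwise $\langle y,a\rangle_*=0$. Put $A(n)=\sum_{j=0}^{L-1}a(n+jp)$, which has period $q$. The sum of $ay$ over $J_0$ equals the sum of $Ay$ over the first $p$ points of $J_0$. By (1), its modulus is at most $2P\|A\|_*\|y\|_*$. Since $L\le2|J|/P$, it suffices to prove

$$
\|A\|_*^2\le2L\log_2(2L). \tag{6}
$$

Let $m=q/(p,q)\ge2$ and $D(\xi)=\sum_{j=0}^{L-1}\mathrm e(j\xi)$. As $b$ runs through the units modulo $q$, the fraction $bp/q$ runs uniformly through the reduced fractions with denominator $m$, modulo $1$. Parseval's identity gives

$$
\|A\|_*^2=\frac1{\phi(m)}\sum_{\substack{b\bmod m\\(b,m)=1}}|D(b/m)|^2=\sum_{|h|<L}(L-|h|)\frac{c_m(h)}{\phi(m)}.
$$

By (2), the last sum is at most $L+L^3/\phi(m)$. This proves (6) when $\phi(m)\ge L^2$.

Suppose $\phi(m)<L^2$, and let $r$ be the remainder of $L$ modulo $m$. Dropping full periods from $D$ and using Parseval's identity,

$$
\sum_{b=1}^{m-1}|D(b/m)|^2=r(m-r)\le Lm .
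$$

Hence $\|A\|_*^2\le Lm/\phi(m)$. If $m$ has $\omega$ distinct prime factors, then $m/\phi(m)\le\prod_{j=1}^{\omega}(1+1/j)=\omega+1$ and $\phi(m)\ge2^{\omega-1}$. Thus $m/\phi(m)\le2+2\log_2L$, and (6) follows. ∎

**Lemma 2.** *Let $a$ be an atom of period $q$. Let $\Pi_q$ be the orthogonal projection in $\mathbb R^{[N]}$ onto the span of the atoms with periods in $S\setminus\{q\}$. Then*

$$
\|\Pi_qa\|\le C\sqrt N\,\min\{l\chi(N/P),\ P^2/N\}\le C\eta\sqrt N.
$$

*Proof.* We start with the bound $CP^2/\sqrt N$. If $N<2P^2$, it follows from $\|a\|\le\sqrt{2N}$. If $N\ge2P^2$, let $v$ be a combination of atoms of periods other than $q$. Then (3) gives $|\langle a,v\rangle|\le P^2\|v\|_*$ and $\|v\|^2\ge N\|v\|_*^2/2$, and the bound follows.

For the other bound, replace each $p_i$ by a multiple in $(P/2,P]$. This only enlarges the range of $\Pi_q$. Let $\Omega_i$ be the set of $\alpha\in p_i^{-1}\mathbb Z/\mathbb Z$ whose reduced denominator is not $q$.

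Let $L\ge1$ be an integer. Let $I$ be an interval with $|I|\le lLP$ such that every integer at distance less than $lLP$ from $I$ lies in $[N]$. We claim that

$$
\|\Pi_q(a\mathbf 1_I)\|^2\le Cl^2P\log(3+L). \tag{7}
$$

With $F_M(\xi)=|M^{-1}\sum_{n=0}^{M-1}\mathrm e(n\xi)|^2$, define

$$
K_i(\xi)=\sum_{\alpha\in\Omega_i}F_{Lp_i}(\xi-\alpha),\qquad H=\prod_{i=1}^l(1-K_i).
$$

Comparing Fourier coefficients shows that the sum of $F_{Lp_i}(\xi-\alpha)$ over *all* $\alpha\in p_i^{-1}\mathbb Z/\mathbb Z$ equals $F_L(p_i\xi)\le1$. Therefore $0\le K_i\le1$, and $K_i=1$ on $\Omega_i$. So $H$ is an even real trigonometric polynomial of degree less than $lLP$. It vanishes on $\bigcup_i\Omega_i$ and satisfies

$$
(1-H)^2\le1-H\le\sum_iK_i.
$$

Put $f=a\mathbf 1_I$ and $\hat f(\xi)=\sum_nf(n)\mathrm e(-n\xi)$, and define $h$ by $\hat h=H\hat f$. Then $h$ is supported in $[N]$ and $\hat h$ vanishes on every $\Omega_i$. Hence $\Pi_qh=0$, and

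$$
\|\Pi_qf\|^2\le\|f-h\|^2\le\sum_i\int_0^1K_i|\hat f|^2.
$$

With $M=Lp_i$, Parseval's identity gives

$$
\int_0^1K_i|\hat f|^2=\frac1{M^2}\sum_{m\in\mathbb Z}\ \sum_{\alpha\in\Omega_i}\Big|\sum_{n\in I\cap[m,m+M)}a(n)\mathrm e(-n\alpha)\Big|^2.
$$

Apply Lemma 1 to $y(n)=\sum_{\alpha\in\Omega_i}z_\alpha\mathrm e(-n\alpha)$, for which $\langle y,a\rangle_*=0$, and maximize over unit vectors $z$. This bounds each sum over $\alpha$ by $CP^2\psi(L)^2$. At most $|I|+M\le2lLP$ values of $m$ contribute, and $M\ge LP/2$. The integral is therefore at most $ClP\log(3+L)$. Summing over $i$ proves (7).

Now cut the left half of $[N]$ at the points $2^jlP$, $j\ge0$, and cut the right half symmetrically. Each of the two end pieces satisfies $\|a\mathbf 1_I\|^2\le2lP$ by (1). Each other piece satisfies the hypothesis of (7) with $L=2^j\le N/P$. There are at most $C\log(3+N/P)$ pieces, so the triangle inequality yields

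$$
\|\Pi_qa\|\le Cl\sqrt P\log^{3/2}(3+N/P)=Cl\sqrt N\chi(N/P).\qquad∎
$$

The third lemma reduces the nonlinear program to estimates for linear maps.

**Lemma 3.** *Let $M_i:\mathcal P_{p_i}\to\mathbb R^{[N]}$ and $G_i:\mathcal P_{p_i}\to\mathcal P_{p_i}$ be deterministic linear maps. Suppose that, for every atom $a$ and every $y\in\mathcal P_{p_i}$,*

$$
\|M_iy\|\le7\sqrt N\|y\|_*,\qquad|\langle a,M_iy\rangle-N\langle a,G_iy\rangle_*|\le\gamma N\|y\|_*. \tag{8}
$$

*Let $\tilde y=\sum_iM_iy_i+w$ and $\bar y=\sum_iG_iy_i$. If*

$$
\min_q\lambda_q>\Delta\ge(\gamma+C\eta)N\nu+\sigma\sqrt{2(N+P)t},
$$

*then with probability at least $1-\delta/2$ the RPT resolves $\bar y$ with margin $\Delta$.*

*Proof.* For a set $U$ of periods, let $r_U(z)$ be the residual of (4) with data $z$ when only the periods in $U$ are allowed. It is the same for all solutions, and it equals the Euclidean projection of $z$ onto the symmetric convex set

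$$
\{r:\ |\langle a_{q,k},r\rangle|\le\lambda_q\text{ for all }q\in U,\ k<\phi(q)\};
$$

see [14, Lemma 3] or [1, Proposition 2]. Hence both $r_U$ and the fit $v_U(z)=z-r_U(z)$ are odd and $1$-Lipschitz.

For $a=a_{q,k}$ define

$$
Z_{q,k}=\langle a,r_{S\setminus\{q\}}(\tilde y)\rangle,\qquad F(y_1,\dots,y_l,w)=Z_{q,k}-N\langle a,\bar y\rangle_*.
$$

The function $F$ is odd. It is Lipschitz in $w$ with constant $\|a\|\le\sqrt{N+P}$. Since $v_{S\setminus\{q\}}$ takes values in the range of $\Pi_q$,

$$
F=\sum_i\big(\langle a,M_iy_i\rangle-N\langle a,G_iy_i\rangle_*\big)+\langle a,w\rangle-\langle\Pi_qa,v_{S\setminus\{q\}}(\tilde y)\rangle.
$$

By (8) and Lemma 2, replacing the $y_i$ by $y_i'$ changes $F$ by at most $\Lambda\sum_i\|y_i-y_i'\|_*$, where $\Lambda=(\gamma+C\eta)N$. In particular, removing the $u_i$ changes $F$ by at most $\Lambda\sum_i\|u_i\|_*$.

Write $g_1,\dots,g_l,w$ as linear images of independent standard Gaussian vectors. As a function of these, $F(g_1,\dots,g_l,w)$ is odd, so it has mean zero. Its Lipschitz constant is at most

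$$
\Lambda'=\Lambda\Big(\sum_is_i^2\Big)^{1/2}+\sigma\sqrt{N+P}.
$$

By Gaussian concentration [2], its modulus exceeds $\Lambda'\sqrt{2t}$ with probability at most $2e^{-t}$. A union bound shows that, with probability at least $1-\delta/2$,

$$
|Z_{q,k}-N\langle a_{q,k},\bar y\rangle_*|\le\Delta\quad\text{for all }q,k. \tag{9}
$$

Assume (9). For $q\notin S$ it reads $|\langle a_{q,k},r_S(\tilde y)\rangle|\le\Delta<\lambda_q$. A solution of the program restricted to $S$, padded with zeros, thus satisfies the optimality conditions of (4). All solutions have the same residual, so the strict inequalities force every solution to vanish outside $S$.

The atoms with periods in $S$ involve at most $lP\le N$ distinct frequencies. By the Vandermonde determinant they remain linearly independent on $[N]$. The solution $\hat x$ is therefore unique.

Finally, let $q\in S$. If $q\notin IP(\hat x)$, then $\hat x$ solves the program restricted to $S\setminus\{q\}$, and its optimality for (4) gives $\max_k|Z_{q,k}|\le\lambda_q$. Conversely, suppose this inequality holds. Then the solution for $S\setminus\{q\}$ is also optimal for $S$, and so it equals $\hat x$. Hence

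$$
q\in IP(\hat x)\iff\max_k|Z_{q,k}|>\lambda_q.
$$

By (9), this maximum is within $\Delta$ of $T_q(\bar y)$. ∎

**Theorem 1** (Robustness to envelopes). *Consider (5) with no jitter and $w=0$. Put*

$$
\bar y=\sum_i\bar E_iy_i,\qquad\Delta_1=CN\nu(\eta+\varepsilon).
$$

*If $\min_q\lambda_q>\Delta_1$, then with probability at least $1-\delta$ the RPT resolves $\bar y$ with margin $\Delta_1$. For deterministic waveforms the conclusion holds surely.*

We make three comments before the proof. First, the envelopes $E_i$ enter only through their means and the bound $V$. They may differ between components and may vanish on long stretches.

Second, fix $P$, $V$ and deterministic waveforms, take $\varepsilon=0$, and let $N\to\infty$. Then $\Delta_1\le CVP^2\nu$ is bounded. So $\lambda$ can stay bounded, and the detection limit for the amplitude of a component is $O(1/N)$. For a fixed depth of modulation, [5, Theorem 1] needs $\lambda=\Omega(N)$ and amplitude $\Omega(1)$.

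Third, take $\zeta=\sqrt\phi$ and $\varepsilon=0$, and let $0<\rho\le1$. With $\lambda=\rho N\nu/2$, every period of strength at least $\rho N\nu$ is found once $N\ge C_lPV\rho^{-2}\log^3(2/\rho)$, where $C_l$ depends only on $l$. For a sinusoid of period $p$ we have $\rho\asymp\phi(p)^{-1/2}$. For the waveforms of Theorem 4, which have many harmonics, $\rho$ is a constant.

*Proof.* For $0<\theta<1$, split $\{n:E_i(n)>\theta\}$ into maximal intervals. Integrating over $\theta$ gives a measure $\mathfrak m$ on intervals with

$$
E_i=\int\mathbf 1_J\,d\mathfrak m(J),\qquad\int|J|\,d\mathfrak m(J)=N\bar E_i\le N.
$$

Its total mass is $\frac12\sum_n|E_i(n+1)-E_i(n)|\le V$. Add mass at the empty interval so that the total is $V$. Jensen's inequality and $N\ge PV$ give

$$
P\int\psi(|J|/P)\,d\mathfrak m(J)\le PV\psi\Big(\frac N{PV}\Big)\le\sqrt2\,N\chi\Big(\frac N{PV}\Big).
$$

Integrate each bound of Lemma 1 against $\mathfrak m$, and note that $|\langle a,R_iy\rangle|\le2\varepsilon N\|y\|_*$ by (1). For every atom $a$ and $y\in\mathcal P_{p_i}$ we obtain

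$$
|\langle a,(E_i+R_i)y\rangle-N\bar E_i\langle a,y\rangle_*|\le CN(\eta+\varepsilon)\|y\|_*. \tag{10}
$$

Also $\|(E_i+R_i)y\|\le2\sqrt{2N}\|y\|_*$. Lemma 3 now applies with $M_iy=(E_i+R_i)y$ and $G_iy=\bar E_iy$. ∎

**Theorem 2** (Robustness to jitter). *Consider (5) with $w=0$. Put*

$$
\bar y=\sum_i\bar E_i\bar{\mathcal J}_iy_i,\qquad\Delta_2=CN\nu\Big(\eta+\varepsilon+\sqrt\varrho+\sqrt{Pt/N}\Big).
$$

*If $\min_q\lambda_q>\Delta_2$, then with probability at least $1-\delta$ the RPT resolves $\bar y$ with margin $\Delta_2$.*

Thus every cycle may be displaced at random, and a small fixed fraction of the cycles may be rearranged adversarially. The RPT sees the averaged waveform.

*Proof.* Fix $i$ and drop it from the notation. We verify (8) for $My=(E+R)\mathcal Jy$ and $G=\bar E\bar{\mathcal J}$.

The $j$th displaced cycle has Euclidean norm $\sqrt p\|y\|_*$ and is supported in $I_j=[(j-1)p,(j+2)p)$. Each integer lies in three of these intervals, and at most $N/p+3$ of them meet $[N]$. By Cauchy–Schwarz,

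$$
\|\mathcal Jy\|^2\le12N\|y\|_*^2,\qquad\|(\mathcal J-\mathcal J^0)y\|^2\le12\varrho N\|y\|_*^2. \tag{11}
$$

Since $|E+R|\le2$, the first condition in (8) follows. Moreover, $\bar{\mathcal J}y$ is the periodization of the expected displaced cycle, so $\|\bar{\mathcal J}y\|_*\le\sqrt3\|y\|_*$.

For an atom $a$, put $b=(E+R)a$ on $[N]$ and $b=0$ elsewhere. Then $\|b\|^2\le8N$, and

$$
\langle a,My\rangle=\langle b,\bar{\mathcal J}y\rangle+\langle b,(\mathcal J-\mathcal J^0)y\rangle+\langle b,(\mathcal J^0-\bar{\mathcal J})y\rangle.
$$

By (10), the first term is within $CN(\eta+\varepsilon)\|y\|_*$ of $N\langle a,Gy\rangle_*$. By (11), the second has modulus at most $CN\sqrt\varrho\|y\|_*$.

For the third term, define independent vectors $X_j\in\mathbb R^{[p]}$ by $X_j(r)=b(jp+\pi_j(r))$. For all $y$ simultaneously, this term has modulus at most $\sqrt p\,\|y\|_*W$, where

$$
W=\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|_2.
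$$

Injectivity gives $\|X_j\|_2\le d_j:=\|b\mathbf 1_{I_j}\|$, and $\sum_jd_j^2\le24N$. Hence $\mathbb EW\le\sqrt{24N}$. Changing $\pi_j$ changes $W$ by at most $2d_j$. By the bounded differences inequality [2],

$$
\mathbb P\big(W>\sqrt{24N}(1+\sqrt{2t})\big)\le e^{-t}.
$$

Take a union bound over the at most $lP^2$ pairs $(i,a)$. With probability at least $1-\delta/4$, condition (8) holds with $\gamma=C(\eta+\varepsilon+\sqrt\varrho+\sqrt{Pt/N})$. Condition on the injections and apply Lemma 3. ∎

**Theorem 3** (Robustness to additive noise). *Theorems 1 and 2 hold in the presence of the noise $w$, with probability at least $1-\delta$, when $\sigma\sqrt{2(N+P)t}$ is added to $\Delta_1$ and $\Delta_2$.*

In particular, all three perturbations may act at once, and the noise may be correlated.

*Proof.* The verifications of (8) do not involve $w$, and Lemma 3 includes the noise term. ∎

We now turn these margins into signal lengths. Fix $l$ and $\kappa\in(0,1/5]$. Assume that $p_i\in[\kappa P,P]$, that $p_i\nmid p_j$ for $i\ne j$, that $\bar E_i\ge\kappa$, and that $\varepsilon=\varrho=0$. We consider two classes of signals, with amplitudes $\alpha_i\in[\kappa,1]$.

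- **White waveforms.** One period of $y_i$ consists of independent $\mathcal N(0,\alpha_i^2)$ variables. There is no jitter.
- **Jittered pulse trains.** Here $y_i=\alpha_i\mathbf 1_{p_i\mathbb Z}$ and $\phi(p_i)\ge\kappa P$. The cycles are shifted rigidly by independent copies of an integer $\tau_i\in[-p_i,p_i]$ with $\mathbb P(\tau_i=0)\ge3/4$.

We say that the RPT *succeeds* if its solution is unique and $\{p_1,\dots,p_l\}\subseteq IP(\hat x)\subseteq S$. The hidden periods are then exactly the maximal elements of $IP(\hat x)$ under divisibility.

**Theorem 4** (Optimal signal length). *Let $\zeta=\sqrt\phi$. There is a constant $C_0$, depending only on $l$ and $\kappa$, such that the following hold for $P\ge C_0$.*

*(a) For white waveforms, the RPT with $\lambda=\frac{\kappa^2}8N\sqrt{(\log P)/P}$ succeeds with probability at least $1-C_0P^{-1/10}$ if*

$$
N\ge C_0P(V+\sigma^2).
$$

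*(b) For jittered pulse trains, the RPT with $\lambda=\frac{\kappa^3}4N/\sqrt P$ succeeds with probability at least $1-1/P$ if*

$$
N\ge C_0P\big(V+(1+\sigma^2)\log P\big).
$$

*(c) Conversely, let $l=1$. Any estimator of the period whose error probability is below $1/2$ throughout the first class needs $N>PV/4$, even when $\sigma=0$. Any estimator whose error probability is at most $1/P$ throughout the second class needs*

$$
N\ge cP\big(V+(1+\sigma^2)\log P\big).
$$

So (a) is optimal up to a constant for bounded $\sigma$, and (b) is optimal up to a constant jointly in $P$, $V$ and $\sigma$.

*Proof.* In (a) and (b), constants may depend on $l$ and $\kappa$. Take $\delta=1/P$, so that $t\le C\log P$, and let $\Delta$ be the margin from Theorem 3. All $\lambda_q$ equal $\lambda$. It suffices to show that $\Delta<\lambda$ and that $T_{p_i}(\bar y)\ge2\lambda$ for each $i$. Since $p_i\nmid p_j$ for $j\ne i$, only the $i$th component contributes to $T_{p_i}(\bar y)$.

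(a) Here $s_i=\alpha_i/\sqrt{p_i}$, so $\nu\le C\sqrt{(\log P)/P}$. For large $C_0$,

$$
\Delta/\lambda\le C\big(\eta+\sigma\sqrt{P/N}\big)<1 .
$$

Put $m=\phi(p_i)$, which is at least $P^{4/5}$ for large $P$. The $m$ variables $Y_k=\langle a_{p_i,k},y_i\rangle_*/s_i$ are standard normal, and their correlations are at most $1/2$ by (2). Slepian's inequality [2] compares them with $(\xi+\xi_k)/\sqrt2$, where $\xi$ and the $\xi_k$ are independent standard normal variables. For large $m$ it gives

$$
\begin{aligned}
\mathbb P\Big(\max_kY_k\le\tfrac13\sqrt{\log m}\Big)&\le\mathbb P\Big(\xi\le-\tfrac12\sqrt{\log m}\Big)+\mathbb P\Big(\max_k\xi_k\le\sqrt{\log m}\Big)\\
&\le m^{-1/8}+\exp(-m^{1/3})\le2P^{-1/10}.
\end{aligned}
$$

Outside this event, $T_{p_i}(\bar y)\ge\frac13N\kappa^2\sqrt{(\log m)/P}\ge2\lambda$. A union bound proves (a).

(b) Here $\nu\le C/\sqrt P$. For large $C_0$,

$$
\Delta/\lambda\le C\Big(\eta+(1+\sigma)\sqrt{(P\log P)/N}\Big)<1 .
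$$

Since $|c_{p_i}|\le\phi(p_i)=c_{p_i}(0)$, we have $\mathbb Ec_{p_i}(\tau_i)\ge\phi(p_i)/2$. The atom with $k=0$ gives

$$
T_{p_i}(\bar y)\ge N\bar E_i\alpha_i\frac{\mathbb Ec_{p_i}(\tau_i)}{p_i\sqrt{\phi(p_i)}}\ge\frac{\kappa^{5/2}N}{2\sqrt P}\ge2\lambda.
$$

(c) Choose an odd prime $p\in[P/4,P/2]$. Then $\phi(p)=\phi(2p)\ge P/5$, so both $p$ and $2p$ are admissible periods in each class.

*Envelope.* Let $E$ be the indicator of the $n\in[N]$ with $\lfloor n/p\rfloor$ even. Its mean is at least $1/2$. It consists of $\lceil N/(2p)\rceil$ intervals, and this number is at most $V$ if $N\le PV/4$. With this envelope, unit amplitude and no jitter, the periods $p$ and $2p$ give data with the same distribution, in either class. So an error probability below $1/2$ requires $N>PV/4$.

*Jitter.* Take $E\equiv1$ and the pulse train of period $p$ and amplitude $1/2$. Let $\tau=p$ with probability $1/4$, and $\tau=0$ otherwise. Consider the event that, among the cycles $-1\le j<N/p$, exactly the odd ones are shifted. It has probability at least $4^{-N/p-2}$.

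On this event the signal on $[N]$ equals the unjittered train of period $2p$ and amplitude $1$, for which the estimator returns $2p$ with probability at least $1/2$. Hence $\frac12\,4^{-N/p-2}\le1/P$, and so $N\ge cP\log P$.

*Noise.* Let $\sigma>0$ and let $w$ be white with variance $\sigma^2$. Take $E\equiv1$ and the unjittered unit trains with prime periods in $[P/2,P]$. For large $P$ there are at least $\sqrt P$ of them. We already know that $N>P/4$, so each has at most $6N/P$ pulses in $[N]$. The Kullback–Leibler divergence of each data distribution from pure noise is then at most $3N/(P\sigma^2)$. By Fano's inequality [2], the largest error probability is at least

$$
1-\frac{3N/(P\sigma^2)+\log2}{\log\sqrt P}.
$$

This forces $N\ge c\sigma^2P\log P$. The three bounds together prove (c). ∎

## 4. Discussion and Conclusion

The RPT is robust far below the lengths covered by the conditions of [5] or by the exact recovery condition. For white waveforms, a bounded number of cycles is enough. The envelope may have variation up to a constant multiple of the number of cycles, and beyond that order the period is no longer identifiable. These conclusions hold for the weight $\zeta=\sqrt\phi$, which gives all atoms the same effective penalty.

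Because Theorems 1–3 are two-sided, they also show what the RPT misses. For prime $p$, the train $\mathbf 1_{p-1+p\mathbb Z}$ has strength $T_p$ smaller than that of $\mathbf 1_{p\mathbb Z}$ by a factor $p-1$, since the dictionary omits the last shift of $c_p$. Some condition on the waveform is therefore needed for the RPT at the penalty levels of Theorem 4.

Several points remain open. Our theorems require $\lambda_q>\Delta$, so they do not cover the limit $\lambda\to0$ for unperturbed signals, which [5] treats for long recordings. We have not optimized the constants or the dependence on $l$. We do not claim that the term $P\sigma^2$ in Theorem 4(a) is optimal. A guarantee for the full time-frequency method of [5] would also have to handle non-integer periods and the nonlinear transformation of the spectrogram.

## References

[1] P. C. Bellec and A. B. Tsybakov, *Bounds on the prediction error of penalized least squares estimators with convex penalty*, arXiv:1609.06675.

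[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[3] E. J. Candès and Y. Plan, *Near-ideal model selection by $\ell_1$ minimization*, Ann. Statist., 37 (2009).

[4] X. Chen, D. M. Kane, E. Price, and Z. Song, *Fourier-sparse interpolation without a frequency gap*, arXiv:1609.01361.

[5] Z. Chen and H.-T. Wu, *When Ramanujan meets time-frequency analysis in complicated time series analysis*, arXiv:2004.00076.

[6] A. Haraux, *Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire*, J. Math. Pures Appl., 68 (1989).

[7] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed., Oxford University Press, 2008.

[8] S. Kalra and N. K. Shukla, *Ramanujan sums in signal recovery and uncertainty principle inequalities*, arXiv:2512.16190.

[9] H. L. Montgomery and R. C. Vaughan, *Hilbert's inequality*, J. London Math. Soc. (2), 8 (1974).

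[10] P. Saidi and G. K. Atia, *Support recovery guarantees for periodic signals with nested periodic dictionaries*, arXiv:2110.13200.

[11] W. A. Sethares and T. W. Staley, *Periodicity transforms*, IEEE Trans. Signal Process., 47 (1999).

[12] S. V. Tenneti and P. P. Vaidyanathan, *Nested periodic matrices and dictionaries: New signal representations for period estimation*, IEEE Trans. Signal Process., 63 (2015).

[13] S. V. Tenneti and P. P. Vaidyanathan, *Minimum data length for integer period estimation*, IEEE Trans. Signal Process., 66 (2018).

[14] R. J. Tibshirani and J. Taylor, *Degrees of freedom in lasso problems*, Ann. Statist., 40 (2012).

[15] J. A. Tropp, *Greed is good: Algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory, 50 (2004).

[16] P. P. Vaidyanathan, *Ramanujan sums in the context of signal processing, Part I: Fundamentals*, IEEE Trans. Signal Process., 62 (2014).

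[17] M. J. Wainwright, *Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)*, IEEE Trans. Inform. Theory, 55 (2009).
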